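# Resilient Averaging with Any Number of Malicious Agents via Almost-Everywhere Emulation of the Complete Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient averaging when the number of malicious agents is not bounded at all. Communication is by synchronous local broadcast, receivers can identify senders, values are quantized, and the adversaries are omniscient. We prove that bounded-degree expanders can deterministically emulate the complete broadcast network for an unlimited time. All errors are confined to one set of agents, whose share of the network tends to zero as the degree grows. For a single averaging task, we characterize all directed topologies: all but $o(n)$ normal agents can agree on the average of the announced values, with error $o(1)$, if and only if the largest bipartite hole has size $o(n)$. We also determine the optimal loss in agents and accuracy among networks of in-degree at most $d$. For $2\le d\le n/10^4$, it is $\Theta(n\sqrt{\ln d/d})$. Besides numerical parameters, each agent needs to know only its own index and those of its in-neighbors. The results concern feasibility: one emulated step takes nearly linearly many rounds, but message sizes grow exponentially with time.

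## I. Introduction

Average consensus is a basic tool for estimation and resource allocation in multi-agent systems. Its protection against misbehaving agents has been approached by discarding extreme values [2], by decoding linear iterations [3], and by detecting adversaries and undoing their effects [1], [4]. A common threat model is that of *malicious* agents, which may transmit anything but cannot tell different things to different neighbors.

Yuan and Ishii [1] found a sharp contrast within this model. In a complete network, their algorithm tolerates $n-2$ malicious agents. In a strongly connected incomplete network, their general condition requires each agent to have at least $2f+1$ in-neighbors, of which at most $f$ are malicious. Their example with a malicious majority relies on agents that hear the whole network. This raises the question of how much of the resilience of the complete network can be kept in a sparse one.

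In a sparse network, some normal agents can be surrounded and must be given up. This is the almost-everywhere viewpoint of Dwork et al. [6]. Upfal [7] and Bafna and Minzer [8] showed that bounded-degree networks can emulate the complete network in this sense when a sufficiently small constant fraction of the agents is Byzantine. Under local broadcast, classical exact consensus in undirected graphs requires minimum degree $2f$ [5].

Faulty majorities have been handled with additional resources. These include signatures [10], a broadcast channel for every set of agents of a given size [11], and a complete network with a trusted data source [12]. Table I summarizes the closest results.

**Table I. Comparison with related works**

| | Network | Adversaries | Agents given up |
|---|---|---|---|
| [1] | Complete | Up to $n-2$ malicious | None |
| [1] | $2f+1$ two-hop paths | $f$-local malicious | None |
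| [7], [8] | Bounded degree | Small Byzantine fraction | Small fraction |
| [11] | All $c$-party broadcast channels | Fraction below $(c-1)/(c+1)$ | None |
| This paper | Bounded degree | Any number, malicious | Small fraction, over all time |

We make three contributions, all under the model of Section II.

First, we show that a regular digraph with small normalized second singular value $\lambda$ emulates the complete broadcast network *perpetually* (Theorem 2). At most $24\lambda^{1/4}n$ agents are ever misled or misrepresented. Hence, deterministic algorithms designed for the complete network can be run on bounded-degree graphs. Repeating an agreement protocol would not give this result, because a malicious majority could choose new victims each time. We prove that every victim consumes a resource that the adversaries cannot renew.

Second, we give a necessary and sufficient condition for a single averaging task to be solvable with $o(n)$ loss in general digraphs (Theorems 1 and 3). It involves only the size of the largest pair of node sets with no edge from the first to the second.

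Third, we determine the optimal loss for that task at a given degree, up to a constant factor (Theorem 4). For large $n$, loss $\varepsilon n$ requires, and is attained with, in-degree $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$.

Section II states the problem and Section III presents the algorithm. Section IV analyzes it in general digraphs. Section V proves perpetual emulation, and Section VI gives the lower bounds. Section VII concludes the paper.

## II. Preliminaries and Problem Setting

### A. Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $\mathcal V=\{1,\dots,n\}$. An edge $(j,i)$ means that $i$ hears $j$. Let $N_i$ consist of $i$ and its in-neighbors, and put
$$\mathrm{In}(S)=\bigcup_{i\in S}N_i,\qquad \mathrm{Out}(S)=\{i:N_i\cap S\neq\emptyset\}.$$

The following notion is a directed, balanced variant of one in [13].

**Definition 1.** The *hole number* $h(\mathcal G)$ is the largest $h$ for which there are disjoint sets $S,T$ of size $h$ with no edge from $S$ to $T$.

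Only complete graphs have hole number zero. For any integer $h\ge h(\mathcal G)$,
$$|S|>h\ \Longrightarrow\ |\mathrm{In}(S)|\ge n-h\ \text{ and }\ |\mathrm{Out}(S)|\ge n-h. \tag{1}$$

We call $\mathcal G$ a *$(d,\lambda)$-expander* if all in- and out-degrees equal $d$ and the second largest singular value of its adjacency matrix is at most $\lambda d$. By the expander mixing lemma (see [14]), the number $e(S,T)$ of edges from $S$ to $T$ then satisfies
$$\Big|e(S,T)-\frac dn|S||T|\Big|\le\lambda d\sqrt{|S||T|}. \tag{2}$$
In particular, $h(\mathcal G)\le\lambda n$.

### B. Communication and Threat Model

The nodes are divided into a set $\mathcal N$ of normal nodes and an unknown set $\mathcal A$ of malicious nodes. All algorithms are synchronous and deterministic.

**Assumption 1.** Each normal node knows $n$, the numerical parameters of the algorithm, its own index, and the indices of its in-neighbors. It knows which in-neighbor sent each message.

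**Assumption 2.** The set $\mathcal A$ is arbitrary. Its members know everything, may cooperate, and may send arbitrary messages. In each round, all out-neighbors of a node receive the same message from it.

A missing or ill-formed message is replaced by a fixed default. Thus, every node has one well-defined message in each round.

### C. Problem Statement

Fix a finite set $\mathcal X\subset[0,1]$ containing $0$ and $1$. Time is divided into epochs $t=0,1,\dots$. At the start of epoch $t$, each node $i$ broadcasts an *announced value* $x_i[t]\in\mathcal X$. For a normal node, this is its current input, which may depend on its earlier outputs. At the end of the epoch, each normal node outputs a vector in $\mathcal X^n$. In a complete network, it could simply output $x[t]$.

**Definition 2.** An algorithm achieves *perpetual $(a,b)$-emulation* if in every execution there are vectors $\hat x[t]$ and sets $Z,Z'$, with $|Z|\le a$ and $|Z'|\le b$, such that for all $t$:

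1. every node in $\mathcal N\setminus Z$ outputs $\hat x[t]$;
2. $\hat x_j[t]=x_j[t]$ for every $j\notin Z'$.

If this is required only for $t=0$, we speak of *one-shot $(a,b)$-emulation*.

One-shot emulation is an almost-everywhere form of interactive consistency [9]. By averaging the output vector, it solves the following weaker problem, for which we prove our lower bounds.

**Definition 3.** An algorithm achieves *$(a,b)$-averaging* if in every execution the states of all but at most $a$ normal nodes converge to a common value $y$ with
$$\Big|y-\frac1n\sum_{j}x_j[0]\Big|\le\frac bn .$$
The *loss* $L(\mathcal G)$ is the infimum of the numbers $\ell$ for which some algorithm, possibly designed for $\mathcal G$, achieves $(\ell,\ell)$-averaging.

**Remark 1.** The target in [1] is the average over the nodes that never misbehave. We use all announced values, in the spirit of [3]. In both formulations, an adversary can have a value of its choice counted by following the protocol. If nodes are compromised only after announcing, as in the simulations of [1], our target is the true average of the whole network.

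## III. The Emulation Algorithm

Fix an integer $h\ge\max\{1,h(\mathcal G)\}$ and a number $a$ with $25\sqrt{hn}\le a\le n$. Put
$$\kappa=\frac a{5h},\qquad m=\Big\lfloor\frac{7n}\kappa\Big\rfloor,\qquad s=\lfloor\log_2n\rfloor+1 .$$
These choices give
$$\kappa\ge125,\qquad \frac n\kappa\le\frac{\kappa h}{25},\qquad m+7h\le\frac{\kappa h}2 . \tag{3}$$

### A. Cores

Since majority voting is unavailable, each node considers all well-connected sets that might consist of normal nodes.

**Definition 4.** A nonempty set $K\subseteq\mathcal V$ is a *core* if:

- **(C1)** $K$ induces a strongly connected graph and $|\mathrm{In}(K)|\ge n-h$;
- **(C2)** $|\mathrm{In}(T)\cap K|\ge\kappa|T|$ for all $T\subseteq K$ with $|T|\le h$;
- **(C3)** $|\mathrm{Out}(T)\cap K|\ge\kappa|T|$ for all $T\subseteq\mathrm{In}(K)$ with $|T|\le h$.

These conditions depend only on the sets $N_i$ with $i\in K$.

**Lemma 1.** Every set of more than $(4\kappa+3)h$ nodes of $\mathcal G$ contains a core.

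The proof is a pruning argument of a standard kind (cf. [7]) and is given in the Appendix.

### B. Information Sets and Tables

The nodes relay everything that they hear, as in [9]. Epoch $t$ contains the *relay steps* $k_t,\dots,k_{t+1}-1$, where
$$k_t=t\big((m+2)s+n\big).$$
We write $D_t=k_t+(m+2)s$, so the last relay step of epoch $t$ is $D_t+n-1$.

The information set $\Phi_i[k]$ broadcast by node $i$ at relay step $k$ lies in a finite set $\mathcal M_k$, where
$$\mathcal M_0=\mathcal X\times2^{\mathcal V},\qquad \mathcal M_k=\mathcal X\times(\mathcal M_{k-1})^{\mathcal V}.$$
For a normal node, the first component is $x_i[t]$ if $k=k_t$, and $0$ otherwise. The second component is $N_i$ if $k=0$. If $k\ge1$, it has $\Phi_j[k-1]$ in position $j$ for each $j\in N_i$, and defaults elsewhere.

A *record* of node $i$ of *depth* $r$ is a tuple $(i;\phi_0,\dots,\phi_r)$ with $\phi_k\in\mathcal M_k$. We use the following terms.

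- Its *prefixes* are the records $(i;\phi_0,\dots,\phi_q)$ with $q\le r$.
- It is *true* if $\phi_k=\Phi_i[k]$ for all $k\le r$. Malicious nodes also have true records.
- Its *declared neighborhood* is the set in $\phi_0$ together with $i$.
- If $r\ge1$, it *quotes* one record of depth $r-1$ for each $j$ in its declared neighborhood. That record is formed by the entries in position $j$ of $\phi_1,\dots,\phi_r$.

The records quoted by a prefix are prefixes of the records quoted by the whole record.

**Definition 5.** A *table* $\sigma$ of depth $r$ consists of a set $K(\sigma)$ and one record of depth $r$ for each node that lies in $K(\sigma)$ or is declared by the record of a node of $K(\sigma)$. It must satisfy two conditions:

1. $K(\sigma)$ is a core with respect to the declared neighborhoods;
2. every record quoted by the record of a node of $K(\sigma)$ is a prefix of a record of $\sigma$.

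A table has between $n-h$ and $n$ records. Taking prefixes of depth $q\le r$ gives a table $\sigma_q$.

Two tables of equal depth are *linked* if they share at least $n-2h$ records. Truncations of linked tables are linked. A *chain* is a finite sequence of tables in which consecutive members are linked. The connected components of the link relation are called *clusters*. They are formed from all conceivable tables of the given depth. Thus, they depend on neither the topology nor the execution, and every node can compute them.

After the relay steps of epoch $t$, node $i$ forms its *candidates*. For each set $K\ni i$, it performs a breadth-first search starting from its own true record of depth $D_t+n-1$. When it processes the record of a node of $K$, it takes the quoted records of all nodes not reached before. It then truncates all records to depth $D_t$. If the result is a table with core $K$, that table is a candidate.

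A normal node has at most $2^n$ candidates. The construction has two further properties.

- **(P1)** If $\sigma$ is a candidate of a normal node $i$, then $i\in K(\sigma)$ and the records of $\sigma$ at $N_i$ are true.
- **(P2)** If $K\subseteq\mathcal N$ is a core of $\mathcal G$, all its nodes have the same candidate $\sigma^K$ with core $K$. It consists of the true records of $\mathrm{In}(K)$.

Property (P2) holds because $K$ is strongly connected and normal nodes quote correctly.

### C. Algorithm Design

Nodes select a cluster by placing weights on their candidates. Weights are raised by doubling, as in distributed algorithms for fractional matching (e.g., [15]). Weight placed on a wrong cluster becomes a permanent debt.

Node $i$ keeps a *debt*, initially zero, for each $j\in N_i$. It *blacklists* $j$ once this debt is at least one. Let
$$\eta_t=\frac{2^{-n}}{32(t+1)^2}.$$
The threshold $\theta>0$ below matters only in Section V.

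**Algorithm 1** (node $i$, epoch $t$).

1. **Relay.** Perform the relay steps and form the candidates. Set $w_i(\sigma)=\eta_t$ for each candidate, and $w_i(\sigma)=0$ for all other tables of depth $D_t$.
2. **Weigh.** Repeat the following $\lceil\log_2(1/\eta_t)\rceil$ times, and then broadcast $w_i$ once more.
   - Broadcast $w_i$.
   - If $\sum_\sigma w_i(\sigma)\le1/2$, simultaneously double the weight of every candidate $\sigma$ for which each $j\in N_i\cap K(\sigma)$ is not blacklisted and has $w_j(\sigma)\ge w_i(\sigma)$.
3. **Decide.** Node $i$ is *saturated* if its total weight exceeds $1/2$. If it is saturated and one cluster carries more than half of its weight, decide on that cluster.
4. **Adopt.** For $n$ rounds, decided nodes broadcast their clusters. The first cluster broadcast by a node in the epoch is its *declaration*. An undecided node decides on a cluster as soon as at least $\theta$ non-blacklisted in-neighbors have declared it. Ties, and nodes left undecided, are settled by a fixed default.
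5. **Output.** Let $\mathcal C$ be the decided cluster. For each $j$, output the smallest value announced at step $k_t$ in a record of $j$ in a table of $\mathcal C$. Output $0$ if there is no such record.
6. **Update debts.** Add to the debt of each $j\in N_i$ its final weight outside $\mathcal C$. Add one more if $j$ declared a different cluster.

In Step 2, a received vector is accepted only if its entries are multiples of $\eta_t$, its total is at most one, and it is entrywise at least the sender's previously accepted vector in this epoch. Otherwise the previous vector, initially zero, is kept. Vectors of normal nodes are always accepted, and all receivers hold the same vector for each sender.

## IV. One-Shot Emulation in Directed Networks

We first show that the tables of a cluster nearly agree about the past. We then show that most normal nodes select the same cluster.

### A. The Number of Forged Records

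Let $\mathcal B$ be a set of at most $n$ records of a common depth $D$. A table of depth at most $D$ is *close* to $\mathcal B$ if it is the last member of a chain such that:

- all records of the first member are prefixes of records in $\mathcal B$;
- every member has at most $\kappa h/2$ records that are not such prefixes.

Truncations of close tables are close. The next lemma bounds the deviations of all close tables, at all depths together. The idea is that a deviating record must be quoted by many others, and each record can play this role only once.

**Lemma 2.** There is a set $\mathcal F$ of at most $m$ records with the following property. If $\tau$ is close to $\mathcal B$ and has depth $r\ge s$, every record of $\tau_{r-s}$ is a prefix of a member of $\mathcal B\cup\mathcal F$.

*Proof.* Start with $\mathcal F=\emptyset$. Call a record *covered* if it is a prefix of a member of $\mathcal B\cup\mathcal F$, and let $u(\tau)$ be the number of uncovered records of $\tau$.

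We proceed in stages $r=D,D-1,\dots,1$. In stage $r$, as long as possible, choose a close table $\tau$ of depth $r$ with
$$\text{(i) }\ h<u(\tau_{r-1})\le3h\qquad\text{or}\qquad\text{(ii) }\ \tfrac12u(\tau)<u(\tau_{r-1})\le h,$$
and add the uncovered records of $\tau_{r-1}$ to $\mathcal F$. Each stage ends because there are finitely many records of each depth.

*Covering.* At the end of stage $r$, every close $\tau$ of depth $r$ has $u(\tau_{r-1})\le h$. Indeed, along its chain this number starts at zero and increases by at most $2h$ per link. The first member for which it exceeded $h$ would satisfy (i).

Since (ii) also fails, $u(\tau_{r-1})\le u(\tau)/2$. Later stages add only records of depth below $r-1$, so this inequality persists. Applying it $s$ times gives $u(\tau_{r-s})\le n2^{-s}<1$ when $r\ge s$.

*Counting.* During stage $r$, call a member of $\mathcal B\cup\mathcal F$ *settled* if it has depth at least $r$ and all records quoted by its prefix of depth $r$ are covered. A settled member remains settled in this and all later stages.

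Consider one addition, and let $T$ be the set of nodes whose records are added. Compute $\mathrm{Out}(T)\cap K(\tau)$ using the neighborhoods declared in $\tau$. Take a node $i$ in this set whose record in $\tau$ is covered, say by $\rho\in\mathcal B\cup\mathcal F$.

The record of $i$ quotes only records of $\tau_{r-1}$. At least one of these is uncovered before the addition, and all are covered after it. Hence $\rho$ becomes settled at this addition. Different nodes $i$ give different members $\rho$.

In case (i), apply (C3) to $h$ nodes of $T$. The number of newly settled members is at least
$$\kappa h-u(\tau)\ge\kappa h/2\ge\kappa|T|/6.$$
In case (ii), it is at least
$$\kappa|T|-u(\tau)>(\kappa-2)|T|\ge\kappa|T|/6.$$
Each member becomes settled at most once, so $\kappa|\mathcal F|/6\le n+|\mathcal F|$. Thus $|\mathcal F|\le6n/(\kappa-6)\le7n/\kappa$. ∎

### B. Rigidity of Clusters

For a chain $I$, let $M_q(I)$ be the number of distinct records in the tables $\tau_q$ with $\tau\in I$. We use two facts.

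- **(F1)** Removing an end member from a chain with at least two members decreases $M_q$ by at most $2h$.
- **(F2)** If $M_q(I)\le n+m+6h$ and $\sigma,\tau\in I$, then $\tau_q$ is close to the set of records of $\sigma$.

For (F2), note that $\sigma_q$ has at least $n-h$ records. Each truncated member therefore has at most $m+7h\le\kappa h/2$ others.

The following bound does not depend on the length of the chain.

**Proposition 1.** Every chain $I$ of tables of depth at least $r+(m+1)s$ satisfies $M_r(I)\le n+m+2h$.

*Proof.* Call a chain *$q$-large* if $M_q>n+m+2h$. We claim that any $q$-large chain of depth at least $q+s$ contains a member $\pi$, immediately followed by a subchain $I'$, such that:

1. $I'$ is $(q+s)$-large;
2. $\pi_{q+s}$ is close to the set of records of each member of $I'$;
3. some record of $\pi_q$ occurs in no $\tau_q$ with $\tau\in I'$.

To prove the claim, take the shortest suffix with the same value of $M_q$ as the whole chain. It has at least two members, since a single table has at most $n$ records. Write it as $\pi$ followed by $J$. By minimality, some record of $\pi_q$ occurs in no $\tau_q$ with $\tau\in J$. By (F1), $M_q(J)>n+m$.

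The chain $J$ is $(q+s)$-large. Otherwise (F2) and Lemma 2, applied to the records of its first member, would give $M_q(J)\le n+m$.

Let $I'$ be the shortest initial segment of $J$ that is $(q+s)$-large. Using (F1) twice, the chain formed by $\pi$ and $I'$ has $M_{q+s}\le n+m+6h$. Now (F2) gives the second property, and the claim follows.

Suppose that $I_0=I$ is $r$-large. For $l=0,\dots,m$, apply the claim to $I_l$ with $q=r+ls$. We obtain a table $\pi^l\in I_l$, a subchain $I_{l+1}$ of $I_l$, and a record $\rho_l$ of $\pi^l_{r+ls}$. This record is not a prefix of any record in a table of $I_{l+1}$.

Choose $\sigma\in I_{m+1}$ and apply Lemma 2 to its records. Since $\sigma$ belongs to every $I_{l+1}$, each $\rho_l$ is a prefix of a member of $\mathcal F$.

If $\rho_l$ and $\rho_{l'}$ with $l<l'$ were prefixes of the same member, then $\rho_l$ would be a prefix of $\rho_{l'}$. This is impossible because $\pi^{l'}\in I_{l+1}$. Hence $|\mathcal F|\ge m+1$, a contradiction. ∎

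For the rest of this subsection and the next, fix an execution in which $\mathcal N$ contains a core $K^*$. Let $\mathcal C_t$ be the cluster of the table $\sigma^{K^*}$ of depth $D_t$. We call it the *true cluster*.

Any table of depth $D_t$ with at least $n-h$ true records is linked to $\sigma^{K^*}$, and so belongs to $\mathcal C_t$. Let $\hat x[t]$ be the vector obtained from $\mathcal C_t$ in Step 5.

**Proposition 2.** There is a set $Z'$ of at most $m+h\le36hn/a$ nodes such that $\hat x_j[t]=x_j[t]$ for all $t$ and all $j\notin Z'$.

*Proof.* Fix a horizon $t^*$, and let $\mathcal B$ consist of the $n$ true records of depth $D_{t^*}$. Let $t\le t^*$ and $\tau\in\mathcal C_t$.

By Proposition 1, a chain from $\sigma^{K^*}$ to $\tau$ has $M_{k_t+s}\le n+m+2h$. Each of its members, truncated to depth $k_t+s$, thus has at most $m+3h\le\kappa h/2$ untrue records. Hence $\tau_{k_t+s}$ is close to $\mathcal B$.

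By Lemma 2, the untrue records of all these tables $\tau_{k_t}$, over all $t\le t^*$, belong to at most $m$ nodes. This set of nodes increases with $t^*$, so the same bound holds over all epochs.

Let $Z'$ consist of these nodes and the at most $h$ nodes outside $\mathrm{In}(K^*)$. Every other node has a record in $\mathcal C_t$, and all its records there are true up to step $k_t$. Finally, $m\le35hn/a$ and $h\le hn/a$. ∎

### C. Selection of the True Cluster

Weight placed outside $\mathcal C_t$ in epoch $t$ is called *wrong*. A normal node is *reliable in epoch $t$* if it decided on the true cluster in all earlier epochs and its final wrong weights in those epochs sum to at most $1/4$. It is *spoiled in epoch $t$* if it is reliable and this sum exceeds $1/4$ once epoch $t$ is included.

Reliable nodes compute debts with respect to the true clusters. From now on, debts and blacklisting refer to these common values. Reliable nodes are not blacklisted.

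**Lemma 3.**

(a) In each epoch, at most $(4\kappa+3)h$ reliable nodes are unsaturated.

(b) At most $22n/\kappa$ nodes are spoiled in the entire execution.

(c) A reliable node that is saturated and not spoiled decides on $\mathcal C_t$ in Step 3.

*Proof.* (a) Otherwise the unsaturated reliable nodes contain a core $K$, by Lemma 1. Their total weights never exceed $1/2$. By (P2) and induction, all nodes of $K$ double the weight of $\sigma^K$ in every iteration. This weight reaches at least one, a contradiction.

(b) Fix an epoch. Let $v_j$ be the final accepted vector of $j$ if $j$ is not blacklisted, and zero otherwise. Fix a table $\sigma\notin\mathcal C_t$, and let $H$ be the set of reliable nodes having it as a candidate.

The true records of more than $h$ nodes are missing from $\sigma$. By (P1), none of these nodes lies in $N_i$ for any $i\in H$. Hence $|H|\le h$ by (1). Also, $H\subseteq K(\sigma)$, and the neighborhoods declared by $H$ in $\sigma$ are the actual ones.

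For $i\in H$, put
$$g_i(\sigma)=\min\{v_j(\sigma):j\in N_i\cap K(\sigma)\},$$
and put $g_i(\sigma)=0$ for all other nodes. Considering the last doubling, if there is one, gives
$$w_i(\sigma)\le\eta_t+2g_i(\sigma)\qquad(i\in H). \tag{4}$$

For $z>0$, apply (C2) to $\{i\in H:g_i(\sigma)>z\}$. This yields
$$\kappa\,|\{i:g_i(\sigma)>z\}|\le|\{j:v_j(\sigma)>z\}|.$$
Integrating over $z$, we obtain
$$\kappa\sum_ig_i(\sigma)\le\sum_jv_j(\sigma). \tag{5}$$

Sum (5) over all epochs and all tables outside the true clusters. Each node contributes at most two to the right side, because it contributes at most one per epoch and nothing after its debt reaches one. The sum of all the terms $g_i(\sigma)$ is therefore at most $2n/\kappa$.

Since $\sum_t2^n\eta_t<1/16$, inequality (4) shows that each spoiled node contributes more than $3/32$ to this sum. There are at most $64n/(3\kappa)\le22n/\kappa$ such nodes.

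(c) The node has total weight above $1/2$ and wrong weight at most $1/4$. ∎

### D. Main Result for General Digraphs

**Theorem 1.** Let $\mathcal G$ be a digraph, let $h\ge\max\{1,h(\mathcal G)\}$ be an integer, and let $25\sqrt{hn}\le a\le n$. Under Assumptions 1 and 2, Algorithm 1 achieves one-shot $(a,36hn/a)$-emulation in $O(n\log n)$ rounds.

*Proof.* If $|\mathcal N|\le a$, take $Z=\mathcal N$ and $\hat x[0]=x[0]$. Otherwise $\mathcal N$ contains a core by Lemma 1. All normal nodes are reliable in epoch $0$. By Lemma 3 and (3), all but at most
$$(4\kappa+3)h+22n/\kappa\le5\kappa h=a$$
of them decide on $\mathcal C_0$ and output $\hat x[0]$. Proposition 2 bounds the number of incorrect entries. The epoch takes $O((m+2)s+n)=O(n\log n)$ rounds. ∎

## V. Perpetual Emulation in Expanders

Proposition 2 and Lemma 3(b) already hold over all time. However, the unsaturated nodes may change from one epoch to the next. Step 4 recovers most of them, and misleading them there causes many other nodes to be blacklisted permanently.

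**Theorem 2.** Let $\mathcal G$ be an incomplete $(d,\lambda)$-expander with $\gamma=\lambda^{1/4}\le1/25$. Under Assumptions 1 and 2, Algorithm 1 with
$$h=\lfloor\lambda n\rfloor,\qquad a=25\gamma^2n,\qquad\theta=5\gamma d$$
achieves perpetual $(23\gamma n,\gamma n)$-emulation. Epoch $t$ takes $O(n\log n+\log(t+1))$ rounds.

*Proof.* The parameters are admissible because $1\le h(\mathcal G)\le h$ and $25\sqrt{hn}\le a\le\gamma n$. The numbers $(4\kappa+3)h$, $22n/\kappa$, and $36hn/a$ are all at most $a$. The round count follows directly from the algorithm.

If $|\mathcal N|\le23\gamma n$, take $Z=\mathcal N$ and $\hat x[t]=x[t]$. Otherwise $\mathcal N$ contains a core, and Proposition 2 provides $Z'$. It remains to construct $Z$.

We first record two consequences of (2).

**(E1)** *If $|T|\le a$ and each node of $T$ has at least $\theta$ in-neighbors in $S$, then $|T|\le10\gamma|S|$.*

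For $|S|\ge5\gamma n/2$, this follows from $|T|\le25\gamma^2n$. For smaller $S$, (2) gives $5\gamma|T|/2\le\lambda\sqrt{|S||T|}$, and so $|T|\le\gamma^6|S|$.

**(E2)** *If $|S|\ge10\gamma n$, at most $\gamma n$ nodes have fewer than $\theta$ in-neighbors in $S$.*

The set $T$ of these nodes has $e(S,T)\le d|S||T|/(2n)$. Hence $|S||T|\le4\lambda^2n^2$, which gives $|T|\le\gamma n$.

We now define sets $\mathcal N=Y_0\supseteq Y_1\supseteq\cdots$ such that every node of $Y_t$ is reliable in epoch $t$. Let $S_t$ be the set of non-blacklisted nodes that declare a cluster other than $\mathcal C_t$ in epoch $t$. These nodes are blacklisted afterwards, so the sets $S_t$ are pairwise disjoint.

Remove from $Y_t$ the following nodes.

- *Type 1:* nodes spoiled in epoch $t$.
- *Type 2:* other unsaturated nodes with at least $\theta$ in-neighbors in $S_t$.

Call the remainder $P$. Start with the saturated nodes of $P$, and repeatedly add all nodes of $P$ with at least $\theta$ in-neighbors in the current set. This process stabilizes within $n$ steps. Let $Y_{t+1}$ be the result, and call the nodes of $P\setminus Y_{t+1}$ *Type 3*. They are unsaturated and have fewer than $\theta$ in-neighbors in $Y_{t+1}$.

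The saturated nodes of $P$ decide on $\mathcal C_t$ by Lemma 3(c). An unsaturated node of $P$ never sees $\theta$ wrong declarations from non-blacklisted nodes. By induction, a node added at step $l$ of the process decides on $\mathcal C_t$ by round $l$ of Step 4. Thus, all nodes of $Y_{t+1}$ output $\hat x[t]$ and are reliable in epoch $t+1$.

Over all epochs, there are at most $\gamma n$ nodes of Type 1, by Lemma 3(b). By Lemma 3(a) and (E1), the total number of Type 2 is at most
$$10\gamma\sum_t|S_t|\le10\gamma n.$$

Suppose that $|Y_t|\ge10\gamma n$, which holds for $t=0$. Every node of Type 3 from an earlier epoch has fewer than $\theta$ in-neighbors in $Y_t$. By (E2), there are at most $\gamma n$ of them. Epoch $t$ adds at most $\gamma n$ more, by Lemma 3(a). Therefore
$$|Y_{t+1}|\ge|\mathcal N|-13\gamma n>10\gamma n.$$
By induction, this holds for every $t$. The set $Z=\mathcal N\setminus\bigcap_tY_t$ has at most $13\gamma n$ nodes. ∎

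**Corollary 1.** For every $\varepsilon>0$, there are a degree $d$ and arbitrarily large $d$-regular undirected graphs with the following property under Assumptions 1 and 2. Take any deterministic algorithm for the complete broadcast network whose messages at each step range over a finite set. It can be run on the graph so that, in every execution, there is a set $W$ with $|W|\le\varepsilon n$ for which the nodes of $\mathcal N\setminus W$ follow exactly an execution on the complete network with malicious set $\mathcal A\cup W$.

*Proof.* Use nonbipartite Ramanujan graphs [18], which have $\lambda\le2/\sqrt d$, with $d$ large enough. Transmit each message bit by bit over consecutive epochs, and take $W=Z\cup Z'$. All nodes of $\mathcal N\setminus W$ receive the same vector of messages, in which their own messages appear unchanged. ∎

For example, the emulated network can track averages of time-varying signals. It can also apply any common rule for detecting and excluding nodes on the basis of their emulated messages.

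## VI. Necessary Graph Structure and Optimal Loss

### A. Necessity of the Hole Condition

The next lemma shows that the effects of disjoint holes add up. Its proof uses the simulation technique of [16].

**Lemma 4.** Let $X_1,\dots,X_P,K_1,\dots,K_P$ be pairwise disjoint node sets. Suppose that $|K_p|>2a$ and that there is no edge from $X_p$ to $K_p$, for each $p$. If $(a,b)$-averaging is achievable, then $\sum_p|X_p|\le2b$.

*Proof.* Put $X=\bigcup_pX_p$. Form an auxiliary system with two copies $j^0,j^1$ of each $j\in X$, having inputs $0$ and $1$. It also has one copy of each node of $\bigcup_pK_p$, with input $0$. All these copies run the algorithm. The remaining nodes announce $0$ and then stay silent.

Each copy hears its in-neighbors, with the following choices for those in $X$. The copy $j^c$ hears their copies with superscript $c$. A node of $K_p$ hears copy $1$ of an in-neighbor in $X_q$ if $q<p$, and copy $0$ if $q>p$. The case $q=p$ does not occur.

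For $p=0,\dots,P$, define an execution $E_p$ on $\mathcal G$. Nodes of $X_q$ broadcast as their copies $1$ if $q\le p$, and as their copies $0$ otherwise. All other nodes broadcast as in the auxiliary system.

The normal set of $E_p$ is $K_p\cup K_{p+1}$, with the convention $K_0=K_{P+1}=X$. Each normal node receives exactly what its copy receives, so $E_p$ is a valid execution.

For $1\le p\le P$, the nodes of $K_p$ behave identically in $E_{p-1}$ and $E_p$. Since $|K_p|>2a$, one of them converges to the common value in both. Thus, all the executions have the same common value. The announced averages in $E_0$ and $E_P$ are $0$ and $|X|/n$, so $|X|\le2b$. ∎

**Theorem 3.** Under Assumptions 1 and 2, every digraph satisfies
$$\tfrac12h(\mathcal G)\le L(\mathcal G)\le25\sqrt{n\,h(\mathcal G)}.$$
In particular, a family of digraphs has loss $o(n)$ if and only if its hole number is $o(n)$.

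*Proof.* For the lower bound, apply Lemma 4 with $P=1$ to a largest hole. The upper bound is immediate if $\mathcal G$ is complete or if the right side exceeds $n$. Otherwise use Theorem 1 with $h=h(\mathcal G)$ and $a=25\sqrt{hn}$. ∎

### B. Optimal Networks of a Given Degree

The square root in Theorem 3 cannot be improved in general.

**Theorem 4.** Let $d$ be an integer with $2\le d\le n/10^4$, and put $\Lambda=n\sqrt{\ln d/d}$. Under Assumptions 1 and 2, the following hold.

(a) Every digraph with at most $dn$ edges has $L(\mathcal G)\ge\Lambda/80$. Moreover, if it admits $(a,b)$-averaging with $\Lambda^2/(192n)\le a\le nd^{-1/4}/12$, then $ab\ge\Lambda^2/6400$.

(b) Some digraph with in-degrees at most $d$ has $L(\mathcal G)\le50\Lambda$. It admits one-shot $(a,144\Lambda^2/a)$-emulation whenever $50\Lambda\le a\le n$.

*Proof.* (a) Let $a$ lie in the stated range and put $\xi=\lfloor n\ln d/(192d)\rfloor$. The bounds on $d$ and $a$ give
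$$\max\{1,\Lambda^2/(200n)\}\le\xi\le a.$$

At least $n/2$ nodes have in-degree at most $2d$. We select the sets of Lemma 4 among them, one pair at a time.

As long as at most $n/4$ nodes have been used, the pool $U$ of unused ones has size at least $n/4$. Choose a uniformly random set $X\subseteq U$ of size $\xi$. For $i\in U$, we have $|N_i|\le2d+1\le3d$ and $|U|-2d\ge n/8$. Since $8\xi/n\le1/2$,
$$\Pr[X\cap N_i=\emptyset]\ge(1-8\xi/n)^{3d}\ge e^{-48\xi d/n}\ge d^{-1/4}.$$

For some choice of $X$, at least $nd^{-1/4}/4\ge3a$ nodes $i\in U$ therefore have $X\cap N_i=\emptyset$. Take this $X$ as $X_p$, and take $\lfloor2a\rfloor+1\le3a$ of these nodes as $K_p$.

Each pair uses at most $4a$ nodes, so we obtain $P\ge n/(16a)$ pairs. By Lemma 4,
$$2b\ge P\xi\ge\Lambda^2/(3200a).$$
The value $a=\Lambda/80$ lies in the stated range because $\Lambda\le n$ and $\ln d\le\sqrt d$. This gives the bound on $L(\mathcal G)$.

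(b) We use the usual random construction of dispersers (cf. [17]). Each node chooses $d$ in-neighbors uniformly and independently, and loops and repetitions are discarded. Let $q=\lceil4n\ln d/d\rceil$. If $2q>n$, there is no hole of size $q$. Otherwise the expected number of such holes is at most
$$\binom nq^2\Big(1-\frac qn\Big)^{dq}\le\Big[\Big(\frac{en}q\Big)^2e^{-dq/n}\Big]^q\le d^{-2q}<1.$$
Some outcome thus has $1\le h(\mathcal G)<4\Lambda^2/n$. Apply Theorems 1 and 3. ∎

### C. Discussions and Comparisons with Related Works

Local broadcast is essential. Suppose that adversaries could send different messages to different neighbors, and require correct entries only for normal nodes. Then even the complete graph admits no one-shot emulation with $a,b<\lfloor n/3\rfloor/2$. Otherwise, three processes could each simulate a third of the nodes, with the sender giving its bit to all of its nodes. By taking majorities, they would achieve broadcast despite one faulty process, contrary to [9].

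The guarantees of [1] and of this paper are complementary. The algorithm of [1] serves every normal node and uses little storage, but restricts the adversaries in incomplete graphs. Theorem 3 shows that, without such a restriction, zero loss is possible only in complete graphs.

Algorithm 1 is not a practical replacement for that algorithm. Its information sets grow exponentially with the number of relay steps, and its clusters are found by exhaustive search. We have not optimized the constants.

## VII. Conclusion

We have shown that bounded-degree expanders with local broadcast emulate the complete network perpetually against any number of malicious agents, at the cost of one small exceptional set. For a single averaging task, a hole number of $o(n)$ is necessary and sufficient for loss $o(n)$. The optimal loss at in-degree $d$ is $\Theta(n\sqrt{\ln d/d})$ for $2\le d\le n/10^4$.

Two questions remain open. For perpetual emulation, our loss on Ramanujan graphs is $O(nd^{-1/8})$, which does not match the lower bound, and we do not know whether a small hole number alone suffices. We also do not know whether polynomial communication and computation are possible.

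## Appendix: Proof of Lemma 1

Let $|U|>(4\kappa+3)h$. Start with $K=U$ and $P=Q=\emptyset$. While $|P|,|Q|\le h$ and some set $T$ violates (C2) or (C3) for the current $K$, perform the corresponding operation:

- for (C2), delete $T$ from $K$ and add $T$ to $P$;
- for (C3), delete $\mathrm{Out}(T)$ from $K$ and add $T$ to $Q$.

The sets added to $P$ are disjoint because they leave $K$. The sets added to $Q$ are disjoint because they leave $\mathrm{In}(K)$. Hence, at all times,
$$|\mathrm{In}(P)\cap K|\le\kappa|P|,\qquad \mathrm{Out}(Q)\cap K=\emptyset,\qquad |U\setminus K|\le|P|+\kappa|Q|.$$

At termination, $|P|,|Q|\le2h$, and so $|K|>(2\kappa+1)h$. If $|P|>h$, then (1) gives $|K|\le h+2\kappa h$. If $|Q|>h$, it gives $|K|\le h$. Both are impossible, so (C2) and (C3) hold. Moreover, $|\mathrm{In}(K)|\ge n-h$ by (1).

If $K$ were not strongly connected, it would have a source component and a different sink component. Since $\kappa>1$, conditions (C2) and (C3) force both to have more than $h$ nodes. There is no edge from the sink component to the source component, which contradicts $h\ge h(\mathcal G)$. ∎

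## References

[1] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752, 2024.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[5] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," arXiv:1903.11677, 2019.

[6] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

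[7] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, vol. 115, 1994.

[8] M. Bafna and D. Minzer, "Constant degree networks for almost-everywhere reliable transmission," arXiv:2501.00337.

[9] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, vol. 27, 1980.

[10] D. Dolev and H. R. Strong, "Authenticated algorithms for Byzantine agreement," *SIAM J. Comput.*, vol. 12, 1983.

[11] J. Considine, M. Fitzi, M. Franklin, L. A. Levin, U. Maurer, and D. Metcalf, "Byzantine agreement given partial broadcast," *J. Cryptology*, vol. 18, 2005.

[12] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg, "Distributed download from an external data source in faulty majority settings," arXiv:2412.19649, 2024.

[13] C. McDiarmid and N. Yolov, "Hamilton cycles, minimum degree, and bipartite holes," *J. Graph Theory*, vol. 86, 2017.

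[14] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[15] M. Fischer, "Improved deterministic distributed matching via rounding," in *Proc. DISC*, 2017.

[16] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[17] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[18] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.
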